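# Minimax limits of proper conditional distribution estimators with truncated and censored data: an exact constant and a sharp exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel estimators of $E(\phi(Y)|X=x)$ for left truncated and right censored data treat all targets $\phi$ at once, by integrating $\phi$ against one estimated measure. We determine the best accuracy at an interior point of a scalar covariate when this measure must be a probability law, but may depend on the data in any way. The model has Hölder smoothness $\gamma>2$ in the covariate. The lifetime density and the at-risk probability are bounded below on the support of the targets, and the density need not be smooth in the lifetime.

For bounded targets and $\alpha$-mixing data with $\alpha(k)=O(k^{-\lambda})$, $\lambda>2$, and bounded joint covariate densities, the local minimax mean squared error has order $n^{-4/5}$ for every $\gamma$. We find its exact constant and attain it with a bandwidth that depends on the observed lifetime. Signed measures are polynomially faster. For $s$-Hölder targets and independent data, the minimax root mean squared error has exponent $\min\{\gamma/(2\gamma+1),\,s+2/(5+2s)\}$.

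**Key words and phrases:** Minimax constant; nonnegative weights; conditional mean function; truncated and censored data; $\alpha$-mixing.

## 1. INTRODUCTION

Let $Y$ be a lifetime and $X$ a real covariate. Many summaries of their relation have the form $m_\phi(x)=E(\phi(Y)|X=x)$. The usual smoothers estimate all of them by
$$\hat F(\phi)=\int\phi\,d\hat F,\tag{1}$$
where the measure $\hat F$ is computed from the data without reference to $\phi$. We call the estimator *proper* if $\hat F$ is a probability measure. This property is needed in order to simulate or impute lifetimes from the fit. Examples are the reweighted Nadaraya-Watson estimator of Hall et al. (1999) and the forests of Meinshausen (2006), whose weights also depend on the responses.

Extending El Ghouch and Van Keilegom (2008), Liang, de Uña-Álvarez and Iglesias-Pérez (2011) built Nadaraya-Watson and local linear estimators of the form (1) for left truncated and right censored (LTRC) $\alpha$-mixing data. They allow every bounded $\phi$ supported on a suitable interval, and require the conditional densities to be differentiable only in the covariate. The bias and standard deviation in their central limit theorems balance at $n^{-2/5}$. We ask how far a proper estimator can improve this rate and its constant.

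For linear smoothers, complete independent data and a single target, Fan (1993) found the best second order constant. It is also classical that a nonnegative kernel cannot remove a second order bias. Such limits usually fail for nonlinear estimators. These can improve on linear minimax risks (Sacks and Strawderman, 1982). They can restore positivity by projection (Gajek, 1986) or rearrangement (Chernozhukov et al., 2009), and reduce bias by multiplicative correction (Hengartner et al., 2009). Recently, Kunkel et al. (2026) used truncated local polynomial density estimators in a minimax theory for scoring rules. Asking one estimator to serve many functionals goes back to the plug-in property of Bickel and Ritov (2003).

We show that, for the targets of Liang et al. (2011), the second order limit holds for *all* proper estimators, however smooth the model is in the covariate. The constant can be improved, and Theorem 1 says exactly how far. Theorem 2 shows, for independent data, how the limit recedes as the targets become smoother. We know of no published result that gives either this constant or this exponent. The estimators are defined in Section 2, the results are stated in Section 3, and the proofs are in Section 4.

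We keep the notation of Liang et al. (2011). The lifetime $Y$, truncation time $T$ and censoring time $W$ are nonnegative and conditionally independent given $X$. Their conditional distribution functions are $F(y|x)$, $L(y|x)$ and $G(y|x)$. The density of $F(\cdot|x)$ is $f(\cdot|x)$ and that of $X$ is $v$. Put $Z=\min(Y,W)$, $\delta=I(Y\le W)$ and $\theta=P(T\le Z)$.

The observations $(X_i,Z_i,T_i,\delta_i)$, $1\le i\le n$, come from a stationary sequence. Each has the law of $(X,Z,T,\delta)$ given $T\le Z$, and $v^*$ is the density of $X_i$. The coefficient $\alpha(k)$ is the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over events determined, respectively, by the observations up to some time $j$ and by those from time $j+k$ on.

## 2. ESTIMATORS

Let $X$ take values in $[-1,1]$. We estimate $m_\phi=m_\phi(0)$. Fix $0<\tau_0\le\tau_1<\tau_2$, and choose the time unit so that $J=[\tau_1,\tau_2]$ has length one. For $0\le s\le1$, let $\Phi_s$ consist of the measurable functions that vanish outside $J$ and satisfy
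$$|\phi|\le1,\qquad|\phi(y)-\phi(y')|\le2|y-y'|^s\quad(y\ne y'\text{ in }J).$$
Thus $\Phi_0$ is the unit ball of the class $(\mathcal H)$ of Liang et al. (2011).

For $\tau_0\le y\le\tau_2$ set
$$\omega(x,y)=\frac{\theta}{v(x)L(y|x)(1-G(y|x))},\qquad p(x,y)=\frac{f(y|x)}{\omega(x,y)},\qquad R(x,y)=\frac{1-F(y|x)}{\omega(x,y)}.$$
Then $p$ is the subdensity of $(X_i,Z_i)$ on $\{\delta_i=1\}$, and $R(\cdot,y)$ is the subdensity of $X_i$ on $\{T_i\le y\le Z_i\}$. If $F(\tau_0|x)=0$, then
$$\omega(x,y)=\frac1{R(x,y)}\exp\Big\{-\int_{\tau_0}^y\frac{p(x,u)}{R(x,u)}\,du\Big\}.\tag{2}$$

The constants $\gamma>2$ and $A$ below are those of the assumptions in Section 3. Put
$$r=\lceil\gamma\rceil-1,\qquad a=n^{-1/(2\gamma+1)},\qquad\ell=\ln n.$$
Take bounded functions $K_0,\dots,K_r$ supported on $[-1,1]$ with $\int u^iK_j(u)du=I(i=j)$ for $0\le i,j\le r$. Let $K_{j,b}(u)=b^{-1-j}K_j(u/b)$. For $w$ in a ball of the Hölder space $C^\gamma[-1,1]$ and $0<b\le1$, Taylor's formula gives
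$$\int K_{j,b}(u)w(u)\,du=w^{(j)}(0)/j!+O(b^{\gamma-j}).\tag{3}$$
For $|x|\le a$ put $\mathcal K(x,u)=\sum_{j\le r}x^jK_{j,a}(u)$. Following (2), define
$$\hat R(x,y)=\max\Big\{A^{-4},\ \frac1n\sum_i\mathcal K(x,X_i)I(T_i\le y\le Z_i)\Big\},$$
$$\hat\omega(x,y)=\frac1{\hat R(x,y)}\exp\Big\{-\Big(\frac1n\sum_i\frac{\delta_iI(Z_i\le y)\mathcal K(x,X_i)}{\hat R(x,Z_i)}\Big)_+\Big\}.$$
Note that $0<\hat\omega\le A^4$. Our benchmark is the signed estimator
$$\hat F_0(\phi)=\frac1n\sum_i\delta_i\phi(Z_i)\hat\omega(0,Z_i)K_{0,a}(X_i).$$

A finite nonnegative measure $\mu$ on $J$ is turned into a probability measure $[\mu]$ by dividing it by $\max\{1,\mu(J)\}$ and placing any missing mass at $\tau_2+1$. Clearly
$$|[\mu](\phi)-\mu(\phi)|\le(\mu(J)-1)_+\qquad(\phi\in\Phi_0).\tag{4}$$

**Bounded targets.** Let $\Lambda(u)=\frac34(1-u^2)_+$. Given bandwidths $h_y\le a$ indexed by $y\in J$, define $\hat F_1=[\tilde F_1]$, where
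$$\tilde F_1(\phi)=\frac1n\sum_{i:Z_i\in J}\delta_i\phi(Z_i)\,\hat\omega(X_i,Z_i)\,\frac1{h_{Z_i}}\Lambda\Big(\frac{X_i}{h_{Z_i}}\Big).$$
Dividing by the design density inside the sum is a device of Mack and Müller (1989).

**Hölder targets.** Let $s>0$ and $h=n^{-1/(5+2s)}$. For a large constant $M$, put
$$\bar p(y)=\frac1{2h}\int_{-h}^hp(x,y)\,dx,\qquad q=M\bar p+h^{-2}\{p(0,\cdot)-\bar p\},$$
so that
$$p(0,\cdot)=(1-Mh^2)\bar p+h^2q.\tag{5}$$
Both terms are positive. We estimate the first by atoms and the second by a density. The corresponding kernels are
$$\bar K_b=\sum_{j\le r,\ j\text{ even}}\frac{h^j}{j+1}K_{j,b},\qquad Q_b=M\bar K_b+h^{-2}(K_{0,b}-\bar K_b).$$

Split the sample into two halves. Let $\nu[K](\psi)$ be the average of $\delta_iK(X_i)\psi(Z_i)$ over the second half. Let $\Pi_l$ average a function over each of the $2^l$ dyadic intervals of $J$, with $\Pi_{-1}=0$. Take the largest $\bar l$ with $2^{\bar l}\le n\ell^{-6}$, and put $b_l=\max\{a,(2^l\ell^5/n)^{1/5}\}$. Define a step function $\hat q$ by requiring, for all bounded $\psi$ supported on $J$,
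$$\int\psi\hat q=\sum_{l=0}^{\bar l}\nu[Q_{b_l}](\Pi_l\psi-\Pi_{l-1}\psi).\tag{6}$$
This pairs fine scales in $y$ with coarse scales in $x$, as in Smolyak (1963).

Let $D_0$ be the largest power of two not exceeding $nh\ell^{-2}$, and divide $J$ into $D_0$ equal intervals $U$. Put $\pi_U=\nu[\bar K_a](I_U)$. Let $\hat P_U$ be the empirical law of those $Z_i$ in the first half with $\delta_i=1$, $|X_i|\le h$ and $Z_i\in U$. Denote their number by $n_U$, and set $\hat P_U=0$ if $n_U=0$. Finally,
$$\hat\nu=(1-Mh^2)\sum_U(\pi_U)_+\hat P_U+h^2\hat q_+(y)\,dy,\qquad\hat F_2=[\hat\omega(0,\cdot)\,\hat\nu].$$

## 3. MAIN RESULTS

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, on the target, or on the member of the model class. Fix $\gamma>2$, $\lambda>2$ and $A\ge4$. Let $\mathcal P$ be the class of models satisfying the following conditions for $|x|\le1$.

**(B1)** $F(\tau_0|x)=0$. The quantities $v(x)$, $L(\tau_0|x)$, $1-G(\tau_2|x)$, $1-F(\tau_2|x)$ and $\inf_{y\in J}f(y|x)$ are at least $1/A$.

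**(B2)** For $\tau_0\le y\le\tau_2$, the functions $v$, $f(y|\cdot)$, $L(y|\cdot)$ and $G(y|\cdot)$ have $C^\gamma[-1,1]$ norm at most $A$. The functions $L(\cdot|x)$ and $G(\cdot|x)$ have Lipschitz constant at most $A$.

**(B3)** For $k\ge1$, $\alpha(k)\le Ak^{-\lambda}$, and $(X_1,X_{k+1})$ has a density bounded by $Av^*(x_1)v^*(x_2)$.

We assume that $\mathcal P$ is nonempty, and write $\mathcal P^{\rm ind}$ for its subclass with independent observations. For $\mathcal Q\subset\mathcal P$ define
$$\mathcal R_n(\mathcal Q,s)=\inf_{\hat F\text{ proper}}\ \sup_{P\in\mathcal Q}\ \sup_{\phi\in\Phi_s}E_P\{\hat F(\phi)-m_\phi\}^2.$$
The infimum includes randomized estimators. The supremum over $\phi$ is outside the expectation, so accuracy is required for only one target at a time.

For the first theorem, fix a reference model $(v,f_0,L,G)$ that satisfies (B1) and (B2) for some constant and has $\partial_x^2f_0(y|0)=0$ on $J$. Its variance profile is $S(y)=f_0(y|0)\omega_0(0,y)$. Fix also a measurable curvature bound $B$, bounded away from zero and infinity on $J$. Let $\mathcal P_n$ consist of the members of $\mathcal P$ with
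$$|\partial_x^2f(y|0)|\le B(y),\qquad f(y|0)\omega(0,y)\le(1+1/\ell)S(y)\qquad(y\in J).$$
Set
$$\Omega=\int_JB^{1/3}S^{2/3}\,dy,\qquad\kappa=(15/\Omega)^{1/5},\qquad h_y=\kappa\,n^{-1/5}\{S(y)/B(y)\}^{1/3}.$$

**Theorem 1** *Suppose that $A$ is large enough in terms of $\gamma$, $B$ and the reference model. Then*
$$\lim_{n\to\infty}n^{4/5}\,\mathcal R_n(\mathcal P_n,0)=\tfrac34\,15^{-1/5}\,\Omega^{6/5},\tag{7}$$
*and $\hat F_1$ with the bandwidths $h_y$ attains this limit. The lower bound remains valid if the observations are independent and $v$, $L$ and $G$ are known.*

The limit involves neither $\gamma$ nor $\lambda$. The next result shows that it is caused by positivity. Put $\rho_\gamma=\gamma/(2\gamma+1)$, which exceeds $2/5$.

**Proposition 1** *Uniformly over $\mathcal P$ and $\Phi_0$, the signed estimator satisfies $E\{\hat F_0(\phi)-m_\phi\}^2\le Cn^{-2\rho_\gamma}\ln^2n$.*

**Remark 1** Consider Corollary 1 of Liang et al. (2011), with bandwidth $a_n$ and a kernel having second moment $\mu_2$ and squared $L_2$ norm $\nu_0$. Its leading bias and variance are
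$$\tfrac12a_n^2\mu_2m_\phi''(0)\quad\text{and}\quad\frac{\nu_0}{na_n}\Big\{\int\phi^2(y)f(y|0)\omega(0,y)\,dy-\frac{m_\phi^2}{v^*(0)}\Big\}.$$
Over $\mathcal P_n\times\Phi_0$, the suprema of $|m_\phi''(0)|$ and of the expression in braces are $\int B$ and $(1+o(1))\int S$. The examples in the proof of Theorem 1 approach both at once. Ignoring the first stage remainder, the best nonnegative kernel and bandwidth therefore give (7) with $\Omega$ replaced by $(\int B)^{1/3}(\int S)^{2/3}$.

By Hölder's inequality, this is optimal exactly when $B$ is proportional to $S$ almost everywhere. The gain can be arbitrarily large as the class varies. For example, let $B$, $f_0$ and $L$ be constant on $J$, and let $W$ be uniform on $[\tau_1,\tau_2+\eta]$. As $\eta\to0$, $\int S$ diverges while $\Omega$ stays bounded.

For Hölder targets, define the increasing function
$$\rho(s)=s+\frac2{5+2s}=\frac{(s+2)(2s+1)}{2s+5}.$$

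**Theorem 2** *For $0<s\le1$,*
$$c\big\{n^{-\rho_\gamma}+n^{-\rho(s)}e^{-C\sqrt{\ln n}}\big\}\le\mathcal R_n(\mathcal P^{\rm ind},s)^{1/2}\le C\big\{n^{-\rho_\gamma}+n^{-\rho(s)}\big\}\ln^2n.$$
*The lower bound holds for every fixed and known $v$, $L$, $G$ allowed by (B1) and (B2). Its first term also applies to signed estimators.*

Since $\rho_\gamma\uparrow1/2$ as $\gamma\to\infty$, solving $\rho(s)=1/2$ gives a threshold.

**Corollary 1** *Over $\mathcal P^{\rm ind}$ and $\Phi_s$, $0<s\le1$, proper estimators reach the minimax exponent $\rho_\gamma$ of signed estimators if and only if $\rho(s)\ge\rho_\gamma$. They do so for every $\gamma>2$ if and only if $s\ge\sqrt5/2-1\approx0.118$.*

**Remark 2** These are minimax statements. The least favourable targets and densities oscillate in $y$ and change with $n$, and no positivity barrier is claimed for a single prescribed target. The estimators use the parameters of the class, including $B$ and $S$. The lower bound of Theorem 2 extends trivially to $\mathcal P$, but we prove its upper bound only for independent data. We do not close the $n^{o(1)}$ gap between its two bounds.

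## 4. PROOFS

Write $\|\cdot\|$ for the $L_2(P)$ norm. Put $\varepsilon_n=a^\gamma\ell$, and note that $a^\gamma=(na)^{-1/2}=n^{-\rho_\gamma}$. Conditions (B1) and (B2) have the following consequences.

- $\theta\ge A^{-3}$, $R\ge A^{-4}$, $c\le\omega\le C$, and $p\ge c$ for $y\in J$.
- $p$, $R$ and $\omega$ are bounded in $C^\gamma$ as functions of $x$, and $R$ and $\omega$ are Lipschitz in $y$.
- $v^*$ is bounded, and $(X_i,T_i)$ and $(X_i,Z_i)$ have bounded densities on $[-1,1]\times[0,\tau_2]$.

**Lemma 1** *Let $\xi_i$ be a fixed function of the $i$th observation, with $|\xi_i|\le I(|X_i|\le b)$ and $b\le1$. Put $\bar\xi=n^{-1}\sum(\xi_i-E\xi_i)$. Then, over $\mathcal P$,*
$$E\bar\xi^2\le n^{-1}(E\xi_1^2+Cb^{2-2/\lambda})\le Cb/n,\qquad E\bar\xi^4\le Cn^{-2}.$$

*Proof.* By (B3) and the covariance inequality for bounded mixing variables, $|{\rm Cov}(\xi_1,\xi_{k+1})|\le C\min(b^2,k^{-\lambda})$. Splitting the sum over $k$ at $b^{-2/\lambda}$ proves the first claim.

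For four ordered indices with gaps $k_1,k_2,k_3$, apply the covariance inequality at the largest gap. With $\alpha(0)=1$, the centred mixed moment is at most $C\alpha(\max k_j)+C\alpha(k_1)\alpha(k_3)$ in absolute value. These bounds sum to at most
$$Cn\sum_{k\le n}(k+1)^2\alpha(k)+Cn^2\le Cn^2.\qquad\square$$

Let $N_b=(nb)^{-1}\sum I(|X_i|\le b)$. If $0\le V\le C$, then $VN_b\le(EN_b+1)V+C(N_b-EN_b)^2$. Lemma 1 therefore gives
$$\|VN_b\|\le C\|V\|+Cn^{-3/5}\qquad(cn^{-1/5}\le b\le1).\tag{8}$$

**Lemma 2** *Over $\mathcal P$, $\big\|\sup_{|x|\le a,\,y\in J}|\hat\omega(x,y)-\omega(x,y)|\big\|\le C\varepsilon_n$.*

*Proof.* Let $0\le\xi_i\le I(|X_i|\le a)$ be as in Lemma 1. Let $\Delta(U)$ be the centred version of $(na)^{-1}\sum\xi_iI(Z_i\in U)$. For disjoint sets $U$, apply Lemma 1 to $\xi_i\sum_U\sigma_UI(Z_i\in U)$ and average over independent signs $\sigma_U$. This gives $\sum_UE\Delta(U)^2\le C/(na)$.

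We now use the Rademacher-Menshov argument. Partition $[0,\tau_2]$ dyadically to depth $\lceil\log_2n\rceil$. An interval $[0,y]$ or $[0,y)$ consists of at most one interval of each generation, together with part of a finest interval $U$. That part contributes at most $|\Delta(U)|+C/n$. Hence the supremum of $|\Delta|$ over these intervals has norm at most $C\ell(na)^{-1/2}=C\varepsilon_n$. The same holds with $T_i$ in place of $Z_i$, and for signed $\xi_i$ by taking positive and negative parts.

Put
$$\hat H(x,y)=\frac1n\sum_i\delta_iI(Z_i\le y)\mathcal K(x,X_i),\qquad H(x,y)=\int_{\tau_0}^yp(x,u)\,du.$$
We have $\mathcal K(x,u)=a^{-1}\sum_j(x/a)^jK_j(u/a)$ and $I(T_i\le y\le Z_i)=I(T_i\le y)-I(Z_i<y)$. The preceding bound, with (3) for the bias, shows that $\sup|\hat R-R|$ and $\sup|\hat H-H|$ have norm $O(\varepsilon_n)$. Here the suprema are over $|x|\le a$ and $\tau_0\le y\le\tau_2$. Next,
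$$\int_{\tau_0}^y\frac{d\hat H}{\hat R}-\int_{\tau_0}^y\frac{dH}R=\int_{\tau_0}^y\Big(\frac1{\hat R}-\frac1R\Big)d\hat H+\int_{\tau_0}^y\frac{d(\hat H-H)}R.$$
The total variation of $\hat H(x,\cdot)$ is at most $CN_a$, so by (8) the supremum of the first term has norm $O(\varepsilon_n)$. Integration by parts bounds the second term by $C\sup|\hat H-H|$. The lemma follows from (2), since $t\mapsto e^{-t_+}$ is Lipschitz. $\square$

**Proof of Proposition 1.** By Lemma 2 and (8), replacing $\hat\omega$ by $\omega$ changes $\hat F_0(\phi)$ by $O(\varepsilon_n)$ in norm. The resulting average has bias $O(a^\gamma)$ by (3) and variance $O(1/(na))$ by Lemma 1. $\square$

**Proof of Theorem 1: upper bound.** Let $F^\circ$ be $\tilde F_1$ with $\omega$ in place of $\hat\omega$. Since $h_y\asymp n^{-1/5}=o(a)$, Lemma 2 and (8) give
$$\|\tilde F_1(\phi)-F^\circ(\phi)\|\le C\varepsilon_n=o(n^{-2/5}).$$
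We have $\omega p=f$, $\int u^2\Lambda=1/5$ and $\int\Lambda^2=3/5$. Therefore, uniformly over $\mathcal P_n\times\Phi_0$,
$$|EF^\circ(\phi)-m_\phi|\le\frac1{10}\int B(y)h_y^2\,dy+o(n^{-2/5})=n^{-2/5}\Big\{\frac{\kappa^2\Omega}{10}+o(1)\Big\}.$$
By Lemma 1 and $\lambda>2$,
$${\rm Var}\,F^\circ(\phi)\le\frac3{5n}\int\frac{S(y)}{h_y}\,dy+o(n^{-4/5})=n^{-4/5}\Big\{\frac{3\Omega}{5\kappa}+o(1)\Big\}.$$
Since $\kappa^5\Omega=15$, the constants add up to
$$\frac{\kappa^4\Omega^2}{100}+\frac{3\Omega}{5\kappa}=\frac{3\Omega}{4\kappa},$$
which is the right side of (7).

It remains to control the normalization. By (B1), $EF^\circ(J)\le1-1/(2A)$ for large $n$. Thus
$$(\tilde F_1(J)-1)_+\le|\tilde F_1(J)-F^\circ(J)|+2A\{F^\circ(J)-EF^\circ(J)\}^2.$$
By the fourth moment bound of Lemma 1, the right side has norm $O(\varepsilon_n+n^{-3/5})=o(n^{-2/5})$. Now apply (4). $\square$

**Proof of Theorem 1: lower bound.** We multiply a quadratic perturbation by random signs on a very fine partition of $J$, and use the same signs as the target. This makes every estimator (1) linear in the signs. Nonnegative weights can then exploit only the positive part of the perturbation.

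*Step 1: the models.* Use independent observations, with the $v$, $L$, $G$ of the reference model. Let $\zeta$ be a smooth function with values in $[0,1]$ that equals one near zero, and put
$$g(x,y)=\tfrac12B(y)(h_y^2-x^2)\zeta(x)I(y\in J).$$
Choose the support of $\zeta$, independently of $n$, so small that $|g(x,y)|\le\frac12\min\{f_0(y|x),1-F_0(\tau_2|x)\}$ for large $n$.

Divide $J$ into $D$ equal cells. Let $\sigma\in\Phi_0$ take independent uniform values $\pm1$ on the cells. Put $f_\sigma=f_0+\sigma g$ on $[0,\tau_2]$. Beyond $\tau_2$, multiply $f_0(\cdot|x)$ by the factor that makes $f_\sigma(\cdot|x)$ a density. This factor lies in $[1/2,3/2]$.

If $A$ is large enough, all these models belong to $\mathcal P$. On $J$ they satisfy $|\partial_x^2f_\sigma(y|0)|=B(y)$ and $f_\sigma(y|0)=f_0(y|0)\{1+O(n^{-2/5})\}$.

*Step 2: let $D\to\infty$ with $n$ fixed.* For a bounded function $w$, the integral $\int\sigma w$ has prior mean zero and variance at most $\sup w^2/D$. Hence, in prior probability, $F_\sigma(y|x)\to F_0(y|x)$ for each $(x,y)$, $\theta_\sigma\to\theta_0$, and
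$$\int\sigma(y)f_\sigma(y|0)\,dy\to\Gamma:=\int g(0,y)\,dy=\tfrac12\kappa^2\Omega\,n^{-2/5}.$$
In particular, the prior probability of $\mathcal P_n$ tends to one.

The likelihood ratio of one observation with respect to the reference model is
$$\frac{\theta_0}{\theta_\sigma}\Big(\frac{f_\sigma(Z_i|X_i)}{f_0(Z_i|X_i)}\Big)^{\delta_i}\Big(\frac{1-F_\sigma(Z_i|X_i)}{1-F_0(Z_i|X_i)}\Big)^{1-\delta_i}.$$
It is uniformly bounded, and its difference from $1+\sigma(Z_i)\eta_i$ tends to zero in probability. Here $\eta_i=\delta_ig(X_i,Z_i)/f_0(Z_i|X_i)$ if $Z_i\in J$, and $\eta_i=0$ otherwise.

Let $\mathcal E$ be the event that no cell contains two of the $Z_i$. Its probability tends to one. The loss is at most 4, so the maximal risk of any proper $\hat F$ over $\mathcal P_n\times\Phi_0$ is at least
$$E_0\Big[I_{\mathcal E}\,E_\sigma\Big\{(\hat F(\sigma)-\Gamma)^2\prod_i(1+\sigma(Z_i)\eta_i)\Big\}\Big]-o(1)\qquad(D\to\infty).\tag{9}$$
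Here $E_0$ refers to the reference model, and $E_\sigma$ averages over the signs with the data held fixed.

*Step 3: positivity.* On $\mathcal E$, the product in (9) is the density of a law under which the signs are still independent. The sign of a cell containing $Z_i$ has mean $\eta_i$, and the other signs have mean zero. Let $w_i\ge0$ be the mass that $\hat F$ gives to the cell of $Z_i$, with $w_i=0$ if $Z_i\notin J$. The inner expectation in (9) is at least
$$V=\Big(\Gamma-\sum_iw_i\eta_i\Big)^2+\sum_iw_i^2(1-\eta_i^2).$$
Because $w_i\ge0$,
$$0<\Gamma\le\Big(\Gamma-\sum_iw_i\eta_i\Big)+\sum_iw_i(\eta_i)_+.$$
The Cauchy-Schwarz inequality yields
$$\Gamma^2\le V\Big\{1+\sum_i\frac{(\eta_i)_+^2}{1-\eta_i^2}\Big\}.$$
Without the positive parts, this is the familiar bound for linear estimators in a one-dimensional subproblem; see Donoho (1994). Letting $D\to\infty$ and using Jensen's inequality, we obtain
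$$\mathcal R_n(\mathcal P_n,0)\ge\frac{\Gamma^2}{1+nE_0\{(\eta_1)_+^2/(1-\eta_1^2)\}}.$$

Now $(\eta_1)_+=O(n^{-2/5})$, and it vanishes unless $|X_1|\le h_{Z_1}$. Hence
$$nE_0\frac{(\eta_1)_+^2}{1-\eta_1^2}\sim n\iint\frac{g_+^2(x,y)}{S(y)}\,dx\,dy=\frac{4n}{15}\int\frac{B^2(y)h_y^5}{S(y)}\,dy=\frac4{15}\kappa^5\Omega=4.$$
Therefore $\liminf n^{4/5}\mathcal R_n(\mathcal P_n,0)\ge\kappa^4\Omega^2/20=3\Omega/(4\kappa)$. $\square$

In both parts of the next proof, $h=n^{-1/(5+2s)}$, so that
$$n^{-s}h^2=(nh)^{-s-1/2}=n^{-\rho(s)}.\tag{10}$$

**Proof of Theorem 2: lower bound.** Targets varying on a scale just below $1/n$ will force a proper estimator to concentrate mass near about $nh$ observations. Targets varying on the scale $1/(nh)$ will detect this concentration.

*Step 1: reductions.* Given $\lceil2A^3n\rceil$ independent complete pairs $(X,Y)$, one can draw $T$ and $W$ for each from $L$ and $G$, and retain the first $n$ records with $T\le Z$. This reproduces an LTRC sample except on an event of probability at most $e^{-cn}$. It is therefore enough to treat randomized estimators based on $n$ complete pairs.

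The term $n^{-\rho_\gamma}$ is the standard two-point bound. Take $f=\frac12\pm ca^\gamma\zeta(x/a)$ on $J$ and $f=\frac12\mp ca^\gamma\zeta(x/a)$ on $(\tau_2,\tau_2+1]$, with a smooth bump $\zeta$ and small $c$. The two samples have Kullback divergence $O(na^{2\gamma+1})=O(1)$, while $m_\phi$ changes by $2ca^\gamma$ for $\phi=I_J$. This argument applies to every estimator.

For the other term, let $\hat F$ be proper, with maximal root mean squared error $\epsilon$. Put $N=\lceil51200Anh\rceil$. By (10), we may assume $\epsilon\le N^{-s-1/2}$. We shall use the fact that a function on $J$ bounded by one, with Lipschitz constant at most $K\ge1$, belongs to $\Phi_s$ after multiplication by $K^{-s}$.

*Step 2: the prior.* Let $k=\lceil2\sqrt\ell\rceil$, and let $D$ be a multiple of $N$ between $ne^{\sqrt\ell}$ and $2ne^{\sqrt\ell}$. Divide $J$ into $D$ equal cells $U_j$. Let $\chi_j$ equal $1$ on the left half of $U_j$, $-1$ on its right half, and zero elsewhere.

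Draw $t_1,\dots,t_D$ independently and uniformly from $\mathcal T=\{i/(2k):0\le i\le k\}$. Set
$$f(y|x)=\frac12\Big\{1-(1-x^2)\sum_jt_j\chi_j(y)\Big\}\qquad(y\in J),$$
and $f=1/2$ on $(\tau_2,\tau_2+1]$. These models satisfy (B1) and (B2). From now on, expectations include the prior.

Let $\psi_j$ be the tent function of height one on the left half of $U_j$. Its Lipschitz constant is $4D$, and $m_{\psi_j}=(1-t_j)/(8D)$. Put $w_j=\hat F(\psi_j)$, so that $w_j\ge0$ and $\sum w_j\le1$. The target $(4D)^{-s}\sum\psi_j$ gives
$$E\sum_jw_j\ge\frac1{16}-(4D)^s\epsilon.\tag{11}$$
Let $V_j=\prod_{i:Y_i\in U_j}|X_i|$, an empty product being one. Call cell $j$ *marked* if $V_j\le h$.

*Step 3: marked cells receive little mass.* In each of the models, the event $Y_i\in U_j$ has probability $1/(2D)$ and is independent of $X_i$. The density of $|X_i|$ is at most $2A$. The set $\{u\in[0,1]^m:\prod u_i\le h\}$ has volume
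$$h\sum_{i<m}\frac{\ln^i(1/h)}{i!}\le h(1+\ell)^{m-1}.$$
Hence the expected number of marked cells is at most
$$D\sum_{m\ge1}(An/D)^mh(1+\ell)^{m-1}\le2Anh.$$

Divide $J$ into $N$ equal blocks, each a union of cells. For $y\in J$, let $\Psi_i(y)=(1-N\,{\rm dist}(y,\text{block }i))_+$. For all signs $\sigma_i$, the function $\frac13N^{-s}\sum\sigma_i\Psi_i$ lies in $\Phi_s$. Averaging over the signs gives
$$\sum_iE\{\hat F(\Psi_i)-m_{\Psi_i}\}^2\le9N^{2s}\epsilon^2\le9/N.$$
Since $m_{\Psi_i}\le2/N$, it follows that $E\sum\hat F(\Psi_i)^2\le25/N$. By positivity, the sum of the $w_j$ in block $i$ is at most $\hat F(\Psi_i)$. Applying the Cauchy-Schwarz inequality to the blocks that contain a marked cell, we get
$$E\sum_{j\text{ marked}}w_j\le(50Anh/N)^{1/2}\le\frac1{32}.\tag{12}$$

*Step 4: mass on unmarked cells causes bias.* We extrapolate to the inadmissible value $t=1$, at which the density on the left half of a cell is $x^2/2$. This use of polynomials is related to the moment matching of Lepski et al. (1999).

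Lagrange's formula supplies numbers $\beta(t)$ such that $\sum_{t\in\mathcal T}\beta(t)Q(t)=Q(1)$ for every polynomial $Q$ of degree at most $k$. They satisfy
$$|\beta(i/(2k))|\le\frac{(2k)^k}{i!(k-i)!}\le\frac{(4k)^k}{k!}\le(4e)^k.$$
Thus $\phi=(4D)^{-s}(4e)^{-k}\sum_j\beta(t_j)\psi_j$ belongs to $\Phi_s$ for every draw from the prior.

Given the data, the $t_j$ are independent, with probabilities proportional to
$$\mathcal L_j(t)=\prod_{i:Y_i\in U_j}\{1-t(1-X_i^2)\chi_j(Y_i)\}.$$
Let $\mathcal E$ be the event that each cell contains fewer than $k$ observations. Then $P(\mathcal E^c)\le D(n/D)^k\to0$. On $\mathcal E$, the expression $\mathcal L_j(t)\{w_j-(1-t)/(8D)\}$ is a polynomial in $t$ of degree at most $k$. Consequently, counting any randomization as part of the data,
$$E\{\hat F(\phi)-m_\phi\mid\text{data}\}=(4D)^{-s}(4e)^{-k}\sum_jw_j\frac{\mathcal L_j(1)}{\sum_{t\in\mathcal T}\mathcal L_j(t)}\quad\text{on }\mathcal E.$$
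Here $\mathcal L_j(1)\ge V_j^2$, and the denominator is at most $(k+1)(3/2)^k\le3^k$. Every term is nonnegative. Taking expectations on $\mathcal E$ and using $12e<33$, we obtain
$$E\Big[I_{\mathcal E}\sum_{j\text{ unmarked}}w_j\Big]\le33^k(4D)^sh^{-2}\epsilon.\tag{13}$$

Combining (11), (12) and (13) gives
$$\frac1{32}-P(\mathcal E^c)\le2\cdot33^k(4D)^sh^{-2}\epsilon.$$
Hence $\epsilon\ge cn^{-s}h^2e^{-C\sqrt\ell}$, and (10) completes the proof. $\square$

**Proof of Theorem 2: upper bound.** Decreasing $s$ enlarges $\Phi_s$. If $\rho(s)>\rho_\gamma$, we decrease $s$ until equality holds, which leaves $s>0$. We may thus assume $\rho(s)\le\rho_\gamma<1/2$. Then $s<1/8$ and
$$\gamma\ge\frac{\rho(s)}{1-2\rho(s)}=\frac{(s+2)(2s+1)}{1-8s-4s^2}\ge2+5s.\tag{14}$$
In particular, $h\le a$.

Since $\bar p\ge c$ and $|p(0,\cdot)-\bar p|\le Ch^2$, we can fix $M$ so that $2\le q\le C$. For $a\le b\le1$, (3) gives
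$$|\bar K_b|\le Cb^{-1},\qquad\int\bar K_b(x)p(x,y)\,dx=\bar p(y)+O(b^\gamma),$$
$$|Q_b|\le Cb^{-3},\qquad\int Q_b(x)p(x,y)\,dx=q(y)+O(b^{\gamma-2}).\tag{15}$$
The second line uses that $K_{0,b}-\bar K_b$ contains only terms with $j\ge2$.

*Step 1: the positive parts are inactive with high probability.* By (6), $\hat q(y)-\Pi_{\bar l}q(y)$ is a signed sum, with at most two terms for each $l$, of quantities
$$|U|^{-1}\Big\{\nu[Q_{b_l}](I_U)-\int_Uq\Big\},$$
where $U$ is dyadic of generation $l$ or $l-1$. By (15), each quantity has mean $O(b_l^{\gamma-2})$, and $\sum_{l\le\bar l}b_l^{\gamma-2}\to0$. Its variance and the absolute values of its independent summands are at most $C2^l/(nb_l^5)\le C\ell^{-5}$.

By Bernstein's inequality, all $O(n)$ of these quantities are within $\ell^{-3/2}$ of their means, except with probability $Cne^{-c\ell^2}$. As $\bar l=O(\ell)$, it then follows that $0\le\hat q\le C$.

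For the $D_0$ intervals in the definition of $\hat\nu$, the count $n_U$ is binomial with mean of order $nh/D_0\ge\ell^2$. The weight $\pi_U$ has mean of order $1/D_0$, variance at most $C/(naD_0)$, and summands bounded by $C/(na)$. Bernstein's inequality applies again. Hence the event
$$\mathcal E=\{0\le\hat q\le C,\ \ 0\le\pi_U\le C/D_0\text{ and }n_U\ge cnh/D_0\text{ for all }U\}$$
has probability at least $1-Cne^{-c\ell^2}$. The loss is bounded, so $\mathcal E^c$ is negligible. On $\mathcal E$ we also have $\hat\nu(J)\le C$.

*Step 2: the error of $\hat\nu$.* Let $\phi\in\Phi_s$ and $\psi=\phi\,\omega(0,\cdot)$. Then $\psi$ has bounded $s$-Hölder norm on $J$, and $m_\phi=\int\psi\,p(0,\cdot)$. Let $P_U$ be the law with density proportional to $\bar pI_U$, and put $\bar\psi=\sum_UP_U(\psi)I_U$. On $\mathcal E$, (5) gives
$$\hat\nu(\psi)-m_\phi=(1-Mh^2)(\Delta_1+\Delta_2)+h^2\Delta_3,$$
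where
$$\Delta_1=\sum_U\pi_U(\hat P_U-P_U)(\psi),\qquad\Delta_2=\nu[\bar K_a](\bar\psi)-\int\bar\psi\bar p,\qquad\Delta_3=\int\psi(\hat q-q).$$

Condition on the second half of the sample and on the counts $n_U$. These determine $\mathcal E$. The $\hat P_U$ are then empirical laws of independent samples from the $P_U$. Since $\psi$ oscillates by at most $CD_0^{-s}$ on $U$, (10) gives
$$E(\Delta_1^2I_{\mathcal E})\le CD_0^{-2s}/(nh)\le Cn^{-2\rho(s)}\ell^{4s}.$$
The function $\bar\psi$ is bounded and nonrandom, so $\|\Delta_2\|\le Ca^\gamma+C(na)^{-1/2}\le Ca^\gamma$.

Since $\sup|\psi-\Pi_l\psi|\le C2^{-ls}$, (6) and (15) give
$$\|\Delta_3\|\le C2^{-\bar ls}+C\sum_{l\le\bar l}2^{-ls}\{b_l^{\gamma-2}+(nb_l^5)^{-1/2}\}.$$
By (14), $b_l^{\gamma-2}\le a^{\gamma-2}+(2^l\ell^5/n)^s$. Also $(nb_l^5)^{-1/2}\le(na^5)^{-1/2}=a^{\gamma-2}$. Using $0<s<1/8$, $h\le a$ and (10), we find
$$h^2\|\Delta_3\|\le Ch^2(n^{-s}\ell^2+a^{\gamma-2})\le C(n^{-\rho(s)}\ell^2+a^\gamma).$$

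*Step 3: conclusion.* On $\mathcal E$, replacing $\omega$ by $\hat\omega$ adds $O(\varepsilon_n)$ in norm, by Lemma 2 and $\hat\nu(J)\le C$. By (4), normalization adds at most the error of the unnormalized estimator at the target $I_J\in\Phi_s$. Hence
$$\|\hat F_2(\phi)-m_\phi\|\le C\{n^{-\rho(s)}+n^{-\rho_\gamma}\}\ell^2.\qquad\square$$
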